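# Two-sided certificates for coordinate selection in Bayesian inversion with Laplace prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Certified coordinate selection approximates a posterior with product-form Laplace prior by updating only a few coordinates. Flock, Dong, Uribe and Zahm bounded the resulting Hellinger error by a sum of mean squared derivatives of the log-likelihood. We strengthen this bound and prove converses. For an arbitrary likelihood, the square can be replaced by the Huber function, and by no smaller function. This never weakens the sharpest known form of the certificate, and it can improve both the certificate and the selection by an unbounded factor. For log-concave likelihoods, a small squared error lies between the $\ell^4$ and $\ell^1$ norms of the discarded entries of the new diagnostic, up to a constant and the fourth root of a logarithm. Both exponents in the lower bound are optimal. For a linear forward operator with Gaussian noise, the upper and lower bounds match. Keeping the $r$ largest entries is then within a factor 9, in Hellinger distance, of the best choice of $r$ coordinates and reduced likelihood. All constants are independent of the dimension, the forward operator and the data.

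**Keywords:** Bayesian inverse problems, dimension reduction, Laplace prior, Hellinger distance, log-concavity.

## 1 Introduction

In an inverse problem, a parameter $x\in\mathbb R^d$ has to be recovered from indirect and noisy data $y$. The Bayesian approach combines the likelihood $\mathcal L$ of the data with a prior density $\pi_0$. When $x$ is expected to be sparse, a common model is

$$\pi(x)\propto\mathcal L(x)\pi_0(x),\qquad \pi_0(x)\propto\exp\Big(-\sum_{i=1}^d\delta_i|x_i|\Big),\qquad\delta_i>0.\tag{1}$$

Sampling (1) is expensive when $d$ is large. Building on certified dimension reduction [2], Flock, Dong, Uribe and Zahm [1] select an index set $\mathcal I$ and use approximations of the form

$$\widetilde\pi(x)\propto\widetilde{\mathcal L}(x_{\mathcal I})\pi_0(x).\tag{2}$$

Let $\mathcal J=\mathcal I^c$ be the set of discarded indices. Denote by $\widetilde\pi^\dagger=\pi(x_{\mathcal I})\pi_0(x_{\mathcal J})$ the approximation that keeps the exact marginal, and by $\widetilde\pi^*$ the one that minimizes the Hellinger distance $H$ to $\pi$. The main result of [1], its Proposition 2, is

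$$H(\pi,\widetilde\pi^\dagger)^2\le4\sum_{i\in\mathcal J}h_i,\qquad h_i=\mathrm E_\pi[g_i^2],\qquad g_i=\frac{\partial_i\log\mathcal L}{\delta_i}.\tag{3}$$

The factor 4 is known to be removable. Li, Marzouk and Zahm [4, Theorem 3.5] sharpened a bound of Cui and Tong [3], and for coordinate splittings their argument gives

$$H(\pi,\widetilde\pi^*)^2\le1-\Big(1-\sum_{i\in\mathcal J}h_i\Big)_+^{1/2}.\tag{4}$$

To our knowledge, this is the best available Hellinger certificate for (1). Related bounds have been applied to the mixing variables of the Laplace prior [5] and after transforming the prior to a Gaussian [6].

These bounds are one-sided. A large value may indicate a poor approximation or only a loose bound, and the tightness of (3) is left undecided in [1]. They also do not show that the largest entries of $h$ identify a good set of coordinates. Lower bounds are known for the Kullback-Leibler error under a Gaussian prior [7] and for Sobol' indices [8], but they use other statistics and do not reverse (3).

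This paper makes the following contributions.

- We prove (4) with $h_i$ replaced by the smaller diagnostic
$$\eta_i=\mathrm E_\pi[\psi(g_i)],\qquad\psi(t)=\begin{cases}t^2,&|t|\le1,\\2|t|-1,&|t|>1,\end{cases}\tag{5}$$
where $\psi$ is Huber's function [9]. We also show that $\psi$ cannot be lowered anywhere.
- For every log-concave likelihood, we bound the error from below in terms of $\eta$, with optimal exponents and no dependence on $d$.
- For a Gaussian likelihood with linear forward operator, we prove a matching lower bound with explicit constants. It follows that sorting the diagnostic is quasi-optimal among all subsets of a given size.
- In the same case, we certify the approximation that is sampled in [1], where the discarded coordinates are set to zero in the likelihood.

Section 2 contains the upper bound and section 3 the lower bounds for log-concave likelihoods. Section 4 treats the linear-Gaussian case, section 5 gives two examples, and section 6 concludes. The proofs are collected in appendix A.

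## 2 Certified coordinate selection

Throughout, $\mathcal L:\mathbb R^d\to(0,\infty)$ is locally Lipschitz and $Z=\int\mathcal L\pi_0\,\mathrm dx$ is finite. We use the normalization $H(\pi,\widetilde\pi)^2=1-\int\sqrt{\pi\widetilde\pi}\,\mathrm dx$.

### 2.1 Posterior density approximation

Set $f=\sqrt{\mathcal L/Z}$ and $\bar f(x_{\mathcal I})=\int f(x)\pi_0(x_{\mathcal J})\,\mathrm dx_{\mathcal J}$. We measure the cost of discarding $\mathcal J$ by

$$\mathcal E(\mathcal J)=\int(f-\bar f)^2\pi_0\,\mathrm dx=1-\int\bar f^2\pi_0\,\mathrm dx.\tag{6}$$

As shown in [1, section A.1], this quantity is equivalent to the squared Hellinger error:

$$\tfrac12\mathcal E(\mathcal J)\le1-\sqrt{1-\mathcal E(\mathcal J)}=H(\pi,\widetilde\pi^*)^2\le H(\pi,\widetilde\pi^\dagger)^2\le\mathcal E(\mathcal J).\tag{7}$$

Indeed, a density (2) can be written as $\phi(x_{\mathcal I})^2\pi_0$ with $\phi\ge0$, and then $1-H^2=\int\bar f\phi\,\pi_0\,\mathrm dx$. This is maximal for $\phi\propto\bar f$, while $\widetilde\pi^\dagger$ has $\phi\ge\bar f$ by Jensen's inequality. In particular, a lower bound on $\mathcal E(\mathcal J)$ applies to every reduced likelihood.

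### 2.2 Certifying the approximation

**Proposition 1.** *For the posterior (1) and every coordinate splitting, $\mathcal E(\mathcal J)\le\sum_{i\in\mathcal J}\eta_i$. Hence*

$$H(\pi,\widetilde\pi^\dagger)^2\le\sum_{i\in\mathcal J}\eta_i,\qquad H(\pi,\widetilde\pi^*)^2\le1-\Big(1-\sum_{i\in\mathcal J}\eta_i\Big)_+^{1/2}.\tag{8}$$

*In addition,*

$$\mathcal E(\mathcal J)\le\mathrm E_\pi\big[\psi\big(2\sqrt6\,\|g_{\mathcal J}\|_2\big)\big].\tag{9}$$

*Proof.* Given in section A.1. □

Since $\eta_i=h_i-\mathrm E_\pi[(|g_i|-1)_+^2]$, the new diagnostic is strictly smaller whenever $|\partial_i\log\mathcal L|>\delta_i$ with positive probability. It can be estimated from the same gradient samples as $h$, and it is finite as soon as the gradient has a first moment.

**Remark 1.** The proof also covers exponential priors on the positive orthant. The Hellinger certificates in [5] therefore hold with $\eta$ in place of $h$.

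The next result shows that $\psi$ is the smallest continuous function below the square for which the bound on $H(\pi,\widetilde\pi^*)$ in (8) is true.

**Proposition 2.** *Let $\varphi:\mathbb R\to[0,\infty)$ be continuous with $\varphi(t)\le t^2$. If $\mathcal E(\{1\})\le\mathrm E_\pi[\varphi(g_1)]$ for every likelihood in dimension $d=1$, then $\varphi\ge\psi$.*

*Proof.* Given in section A.2. □

## 3 Lower bounds for log-concave likelihoods

A converse requires an assumption on the likelihood. For $\mathcal L(x)=\exp(k^{-1/2}\sin kx)$ and $k\to\infty$, the error tends to zero while $\eta_1$ diverges. Log-concavity is sufficient. It covers, for example, logistic, probit and log-linear Poisson regression.

**Proposition 3.** *Let $\mathcal L$ be log-concave. Then*

$$\min\{1,\eta_i\}\le72\,\mathcal E(\mathcal J)\qquad\text{for all }i\in\mathcal J.\tag{10}$$

*Moreover, there is a universal constant $C$ such that, if $0<\mathcal E(\mathcal J)\le10^{-5}$,*

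$$\Big(\sum_{i\in\mathcal J}\eta_i^4\Big)^{1/4}\le C\,\mathcal E(\mathcal J)\Big(\log\frac1{\mathcal E(\mathcal J)}\Big)^{1/4}.\tag{11}$$

*Proof.* Given in section A.3. □

By (7) and (10), every approximation (2) with $H^2\le\tau<1/144$ must keep all coordinates with $\eta_i>144\tau$.

It also follows that $\eta$ is the best additive diagnostic for each individual log-concave problem, up to a constant. Suppose that some vector $k\in[0,\infty)^d$, however computed, satisfies $H(\pi,\widetilde\pi^*)^2\le\sum_{i\in\mathcal J}k_i$ for all $\mathcal J$. Taking $\mathcal J=\{i\}$ gives $\min\{1,\eta_i\}\le144k_i$. Both conclusions fail for $h$, as section 5.1 shows.

Neither exponent in (11) can be improved.

**Proposition 4.** *Let $\mathcal J=\{1,\dots,d\}$.*

*(i) For every $1\le p<4$ and $0<\varepsilon<1$, the norm $\|\eta\|_p$ is unbounded over all dimensions and all log-concave likelihoods with $\mathcal E(\mathcal J)\le\varepsilon$.*

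*(ii) There are $c>0$ and a sequence of log-concave likelihoods with $0<\mathcal E(\mathcal J)\to0$ and $\|\eta\|_4\ge c\,\mathcal E(\mathcal J)\big(\log(1/\mathcal E(\mathcal J))\big)^{1/4}$.*

*Proof.* Given in section A.4. □

The exponent 4 has precedents in convex geometry. The largest Gaussian perimeter of a convex set has order $d^{1/4}$, by Ball [11] and Nazarov [12]. Black, Blais and Harms [13] showed that the largest total influence of a convex subset of $\{0,\pm1\}^d$ is $d^{3/4}$ up to logarithms. Their upper bound, like our proof of (11), perturbs a sparse random set of coordinates. Our example for (i) adapts the random polytopes of [12, 13].

## 4 Gaussian likelihood and linear forward operator

We now turn to the principal application in [1],

$$\mathcal L(x)\propto\exp\Big(-\frac12\|y-Ax\|^2_{\Sigma_{\rm obs}^{-1}}\Big).\tag{12}$$

### 4.1 A matching lower bound

The gap between the $\ell^4$ and $\ell^1$ norms closes when the Hessian of the log-likelihood fluctuates moderately. Write

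$$h_{\mathcal J}=\sum_{i\in\mathcal J}h_i,\qquad Q(x)=\Big(-\frac{\partial_i\partial_j\log\mathcal L(x)}{\delta_i\delta_j}\Big)_{i,j\in\mathcal J}.$$

**Proposition 5.** *Let $\log\mathcal L$ be concave and $C^2$ with bounded Hessian. Let $\kappa\ge1$ satisfy $\mathrm E_\pi\|Q\|_F^2\le\kappa\|\mathrm E_\pi Q\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Then*

$$\frac{h_{\mathcal J}}{\kappa\big(4+\sqrt{5h_{\mathcal J}}\big)^2}\le\mathcal E(\mathcal J).\tag{13}$$

*For the likelihood (12) we can take $\kappa=1$, and every splitting satisfies*

$$\frac1{39}\min\{1,h_{\mathcal J}\}\le\mathcal E(\mathcal J)\le\min\Big\{1,\sum_{i\in\mathcal J}\eta_i\Big\}\le\min\{1,h_{\mathcal J}\}.\tag{14}$$

*Proof.* Given in section A.5. □

**Remark 2.** Let $\mathcal L(x)=\exp(-\Phi(y-Ax))$ with $\Phi\in C^2$ and $0\prec\alpha I\preceq\nabla^2\Phi\preceq\beta I$. Then $0\preceq Q\preceq(\beta/\alpha)\mathrm E_\pi Q$, so (13) holds with $\kappa=\beta/\alpha$ for every $A$.

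### 4.2 Quasi-optimality of the selection

Both $\widetilde\pi^*$ and $\widetilde\pi^\dagger$ require an integral over $x_{\mathcal J}$. The approximate sampler in [1] uses instead

$$\widetilde\pi^0(x)\propto\mathcal L(x_{\mathcal I},x_{\mathcal J}=0)\,\pi_0(x),$$

which (3) and (4) do not cover.

**Proposition 6.** *For the likelihood (12), $H(\pi,\widetilde\pi^0)^2\le2\mathcal E(\mathcal J)$. In particular, $H(\pi,\widetilde\pi^0)\le2H(\pi,\widetilde\pi^*)$.*

*Proof.* Given in section A.6. □

**Corollary 7.** *Consider the likelihood (12). Let $H_r$ be the minimum of $H(\pi,\widetilde\pi)$ over all sets of $r$ coordinates and all reduced likelihoods in (2). If $\mathcal I$ indexes the $r$ largest entries of $\eta$, or those of $h$, then*

$$H(\pi,\widetilde\pi^\dagger)\le9H_r,\qquad H(\pi,\widetilde\pi^0)\le13H_r.$$

*Proof.* Let $\mathcal J'$ be the discarded set of a minimizer. For either ranking, $\sum_{i\in\mathcal J}\eta_i\le h_{\mathcal J'}$. By (14) and (7),
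$$\mathcal E(\mathcal J)\le\min\{1,h_{\mathcal J'}\}\le39\,\mathcal E(\mathcal J')\le78H_r^2.$$
The claims follow from (7) and Proposition 6. □

## 5 Examples

In both examples $\delta_i=1$ for all $i$, and the likelihood imposes a steep one-sided constraint.

### 5.1 A problem where the rankings differ

Let $d=2$ and $\mathcal L(x)=\exp(x_1/2-\beta(x_2-T)_+)$, with $T\ge3$ and $\beta>e^T$. The posterior is a product, and $\pi(x_2>T)$ lies between $e^{-T}/(2+2\beta)$ and $e^{-T}/(1+\beta)$. Therefore

$$h_1=\eta_1=\tfrac14,\qquad h_2\ge\tfrac14\beta e^{-T}>\tfrac14,\qquad\eta_2\le2e^{-T}<\tfrac14.$$

With $r=1$, the diagnostic $h$ discards $x_1$. Direct integration gives $\mathcal E(\{1\})=11/75$, so $H^2>0.07$ for every reduced likelihood. The diagnostic $\eta$ discards $x_2$ and certifies $H(\pi,\widetilde\pi^\dagger)^2\le2e^{-T}$, which is arbitrarily small for large $T$. For this second splitting, (3) and (4) are vacuous once $\beta\ge4e^T$.

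### 5.2 A constraint shared by all coordinates

Let $\mathcal L(x)=\exp(-\beta(d^{-1/2}\sum_ix_i-T)_+)$. The ratio of $\sum_{i\in\mathcal J}\eta_i$ to the right-hand side of (9) equals

$$\frac{|\mathcal J|\,\psi(\beta/\sqrt d)}{\psi\big(\beta\sqrt{24|\mathcal J|/d}\big)},$$

which tends to $\sqrt{|\mathcal J|/24}$ as $\beta\to\infty$. Thus (9) can be much sharper when many coordinates are discarded.

## 6 Conclusions

The Huber function is the optimal replacement for the square in the Hellinger certificate for Laplace priors. For log-concave likelihoods, the resulting diagnostic also identifies coordinates that no accurate approximation can discard. For linear-Gaussian problems, it determines the error of every splitting up to a universal factor. In that case a large tail sum reflects a real error, and no reduced likelihood improves on setting $x_{\mathcal J}=0$ by more than a factor 2.

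Like $h$, the diagnostic $\eta$ is a posterior expectation. Our results concern its exact value and do not control the error of estimating it. We have not optimized the numerical constants in (9) or in the lower bounds.

## Appendix A Proofs

The change of variables $x_i\mapsto\delta_ix_i$ preserves all quantities in the statements, so we take $\delta_i=1$. We write $\mu$ for the standard product Laplace measure in any dimension, and also for its density. We will use the elementary facts

$$\psi(t)=\max_{0\le a\le1}(2a|t|-a^2)=2\int_0^1(|t|-a)_+\,\mathrm da,\qquad\lambda\psi(t)\le\psi(\lambda t)\le\lambda^2\psi(t)\quad(\lambda\ge1).\tag{A1}$$

### A.1 Proposition 1

The following lemma refines the classical derivation of a Poincaré inequality from Cheeger's inequality by truncating the multiplier.

**Lemma 8.** *Let $\nu$ be an absolutely continuous probability measure on $\mathbb R^n$. Suppose that $\int|F|\,\mathrm d\nu\le\theta\int\|\nabla F\|_2\,\mathrm d\nu$ for all locally Lipschitz $F\in L^1(\nu)$ with median zero. Then every positive, locally Lipschitz $f\in L^2(\nu)$ satisfies*

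$$\mathrm{Var}_\nu(f)\le\int\psi\big(2\theta\|\nabla f\|_2/f\big)f^2\,\mathrm d\nu.$$

*Proof.* Let $c>0$ be a median of $f$. For $t>0$ define
$$a(t)=\min\{1,|1-c/t|\},\qquad G(t)=\int_c^t2s\,a(s)\,\mathrm ds.$$
The function $G$ is $C^1$ and increasing, so $G(f)$ has median zero. We have $|G(t)|=(t-c)^2$ for $t\ge c/2$, and $|G(t)|=c^2/2-t^2$ for $t\le c/2$. In both ranges,

$$2|G(t)|-a(t)^2t^2\ge(t-c)^2.$$

This is an equality in the first range, and the difference of the two sides is $2t(c-2t)\ge0$ in the second. By (A1),

$$\psi\big(2\theta\|\nabla f\|_2/f\big)f^2\ge4\theta a(f)f\|\nabla f\|_2-a(f)^2f^2=2\theta\|\nabla(G\circ f)\|_2-a(f)^2f^2.$$

By the hypothesis applied to $G(f)$, the integral of the right-hand side is at least
$$\int\big(2|G(f)|-a(f)^2f^2\big)\,\mathrm d\nu\ge\int(f-c)^2\,\mathrm d\nu\ge\mathrm{Var}_\nu(f).\qquad\square$$

Tonelli's theorem gives $\int_0^\infty|F(x)-F(0)|e^{-x}\,\mathrm dx\le\int_0^\infty|F'(x)|e^{-x}\,\mathrm dx$. Since a median minimizes the mean absolute deviation, the one-dimensional exponential and Laplace measures satisfy the hypothesis with $\theta=1$.

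Now apply the Efron-Stein inequality [16, Theorem 3.1] in $x_{\mathcal J}$, and then Lemma 8 in each coordinate. Let $\mathrm{Var}_i$ denote the prior variance in $x_i$ alone. Since $2\partial_if/f=g_i$ and $f^2\mu=\pi$,

$$\mathcal E(\mathcal J)\le\sum_{i\in\mathcal J}\int\mathrm{Var}_i(f)\,\mathrm d\mu\le\sum_{i\in\mathcal J}\int\psi(g_i)f^2\,\mathrm d\mu=\sum_{i\in\mathcal J}\eta_i.$$

Together with (7), this proves (8).

Bobkov and Houdré [10, Theorem 1.1] proved that taking powers of a measure decreases its Cheeger constant by at most a factor $2\sqrt6$. By the co-area formula, $\mu$ therefore satisfies the hypothesis of Lemma 8 in every dimension with $\theta=2\sqrt6$. Applying the lemma in $x_{\mathcal J}$ and integrating over $x_{\mathcal I}$ gives (9).

### A.2 Proposition 2

By reflection and continuity, it suffices to treat $0<t<1$ and $t>1$.

#### A.2.1 The quadratic range

Suppose that $\varphi(t)\le t^2-\theta$ on a nondegenerate interval $[t_1,t_2]\subset(0,1)$, with $\theta>0$. For large $\ell$, let $w$ be the continuous function that vanishes outside $[0,4\ell]$, equals $e^{-\ell}$ on $[\ell,3\ell]$, and is affine on the two remaining intervals. Set $F=1+we^{x/2}$ and $\mathcal L=F^2$, so that $g=2F'/F$. The hypothesis reads $\mathrm{Var}_\mu(F)\le\int\varphi(g)F^2\,\mathrm d\mu$.

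Since $\int ww'\,\mathrm dx=0$,

$$\int g^2F^2\,\mathrm d\mu=\frac12\int(w^2+4w'^2)\,\mathrm dx,\qquad\mathrm{Var}_\mu(F)=\frac12\int w^2\,\mathrm dx-\Big(\frac12\int we^{-x/2}\,\mathrm dx\Big)^2.$$

Using $w(x)\le e^{-\ell}x/\ell$ for $x\ge0$, we obtain

$$\int(g^2-\varphi(g))F^2\,\mathrm d\mu\le e^{-2\ell}\big(4/\ell+4/\ell^2\big).$$

The integrand is nonnegative. On $[\ell,3\ell]$ we have $g=(1+e^{-(x-2\ell)/2})^{-1}$ and $F^2\mu\ge e^{-2\ell}/2$. Thus $g\in[t_1,t_2]$ on an interval whose length $b>0$ does not depend on $\ell$ once $\ell$ is large. The integral is then at least $\theta be^{-2\ell}/2$, which is a contradiction as $\ell\to\infty$.

#### A.2.2 The linear range

Fix $t>1$ and $0<\sigma<1$. Let $\log\mathcal L(x)$ equal $t(x-T)$ for $x\le T$ and $(1-\sigma)(x-T)$ for $x>T$, and let $T\to\infty$. By monotone convergence, the posterior law of $z=x-T$ converges in total variation. The limiting density is proportional to $e^{(t-1)z}$ for $z\le0$ and to $e^{-\sigma z}$ for $z>0$.

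By Cauchy-Schwarz, $\int f\,\mathrm d\mu\le\pi(x\le T/2)^{1/2}+\mu(x>T/2)^{1/2}\to0$, so $\mathcal E(\{1\})\to1$. In the limit, the hypothesis and $\varphi(1-\sigma)\le(1-\sigma)^2$ give

$$1\le\frac{\sigma\varphi(t)+(t-1)(1-\sigma)^2}{\sigma+t-1}.$$

Hence $\varphi(t)\ge1+(t-1)(2-\sigma)$. Letting $\sigma\to0$ yields $\varphi(t)\ge2t-1$.

### A.3 Proposition 3

For $v\in\mathbb R^d$ define

$$\Psi(v)=\mathrm E_\pi[\psi(v\cdot g)],\qquad W(v)=\int\big(f(x)-f(x+v)\big)_+^2\,\mathrm d\mu(x).$$

#### A.3.1 From finite differences to derivatives

**Lemma 9.** *If $\mathcal L$ is log-concave and $W(v),W(-v)\le1/16$, then $\Psi(v)\le9(W(v)+W(-v))$.*

*Proof.* For $a\in[0,1]$ let

$$R_a(t)=\frac1Z\int\min\{\mathcal L(x),e^{at}\mathcal L(x+tv)\}\,\mu(x)\,\mathrm dx.$$

The integrand is jointly log-concave in $(x,t)$. Marginals of log-concave functions are log-concave by Prékopa's theorem [17], so $-\log R_a$ is convex. It vanishes at zero. For $0<t\le1$ it follows that

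$$-\log R_a(1)\ge\frac{1-R_a(t)}t=\mathrm E_\pi\Big[\frac1t\Big(1-e^{at}\frac{\mathcal L(x+tv)}{\mathcal L(x)}\Big)_+\Big].$$

Fatou's lemma, as $t\to0$, gives $\mathrm E_\pi(-v\cdot g-a)_+\le-\log R_a(1)$.

Put $\rho=f(x+v)/f(x)$, so that $W(v)=\mathrm E_\pi(1-\rho)_+^2$. Then

$$1-R_a(1)=\mathrm E_\pi(1-e^a\rho^2)_+\le2\,\mathrm E_\pi(1-\rho)_+\le2\sqrt{W(v)}\le\tfrac12.$$

Hence $-\log R_a(1)\le\frac32(1-R_a(1))$. Integrating over $a$, and using (A1) and $e^a\ge1+a$, we find

$$\mathrm E_\pi\big[\psi\big((-v\cdot g)_+\big)\big]\le3\,\mathrm E_\pi\int_0^1(1-\rho^2-a\rho^2)_+\,\mathrm da.$$

The inner integral equals $3(1-\rho)^2-\frac12(3\rho-2)^2$ for $\rho^2\le1/2$. It equals $\frac12(1+1/\rho)^2(1-\rho)^2$ for $1/2\le\rho^2\le1$, and it vanishes for $\rho\ge1$. In all cases it is at most $3(1-\rho)_+^2$, so the left-hand side is at most $9W(v)$. Adding the same estimate for $-v$ completes the proof. □

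Write $\varepsilon=\mathcal E(\mathcal J)=\varepsilon_++\varepsilon_-$, where $\varepsilon_\pm=\int(f-\bar f)_\pm^2\,\mathrm d\mu$. If $v$ is supported on $\mathcal J$, then $\bar f$ is invariant under translation by $v$. Therefore

$$\big(f(x)-f(x+v)\big)_+\le(f-\bar f)_+(x)+(f-\bar f)_-(x+v).\tag{A2}$$

Let $\mathbf e_i$ be a coordinate vector with $i\in\mathcal J$. Since $\mu(x\mp\mathbf e_i)\le e\,\mu(x)$,

$$W(\pm\mathbf e_i)\le\big(\sqrt{\varepsilon_+}+\sqrt{e\,\varepsilon_-}\big)^2\le(1+e)\varepsilon\le4\varepsilon.$$

If $\varepsilon\le1/64$, Lemma 9 gives $\eta_i=\Psi(\mathbf e_i)\le72\varepsilon$. Otherwise $72\varepsilon>1$. This proves (10).

#### A.3.2 Sparse random shifts

Assume now $0<\varepsilon\le10^{-5}$ and set $q=\log(1/\varepsilon)>4$. Choose $p_i\ge0$, $i\in\mathcal J$, with $\sum p_i^2\le1/q$. In particular $p_i\le1/2$. Let $\xi$ be supported on $\mathcal J$, with independent entries

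$$\mathbb P(\xi_i=1)=\mathbb P(\xi_i=-1)=p_i/2,\qquad\mathbb P(\xi_i=0)=1-p_i.$$

We claim that, for a universal constant $C_1$,

$$\mathrm E\,\Psi(\xi)\le C_1\varepsilon.\tag{A3}$$

If $X\sim\mu$ is independent of $\xi$, the density of $X+\xi$ with respect to $\mu$ is

$$D(x_{\mathcal J})=\prod_{i\in\mathcal J}\big(1+p_ik(x_i)\big),\qquad k(t)=\frac{\mu(t-1)+\mu(t+1)}{2\mu(t)}-1.$$

The function $k$ has prior mean zero and takes values in $[-1,\cosh1-1]\subset[-1,1]$. Hoeffding's lemma gives $\int e^{sk}\,\mathrm d\mu\le e^{s^2/2}$. Hence $\int D^q\,\mathrm d\mu\le\exp(\frac12q^2\sum p_i^2)\le e^{q/2}$.

We have $(f-\bar f)_-\le\bar f$, and $\bar f$ and $D$ depend on disjoint sets of coordinates. By Hölder's inequality,

$$\int(f-\bar f)_-^2D\,\mathrm d\mu\le\varepsilon^{1-1/q}\Big(\int\bar f^2D^q\,\mathrm d\mu\Big)^{1/q}\le e^{3/2}\varepsilon.$$

Thus (A2) yields $\mathrm E\,W(\xi)\le(2+2e^{3/2})\varepsilon\le11\varepsilon$. By symmetry and Markov's inequality, $W(\xi)+W(-\xi)\le1584\varepsilon\le1/16$ with probability at least $71/72$. With $t_0=9\cdot1584$, Lemma 9 gives

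$$\mathbb P\big(\Psi(\xi)>t_0\varepsilon\big)\le1/72.\tag{A4}$$

To pass to the expectation we use the Hoffmann-Jørgensen inequality [18, Proposition 6.8, with exponent 2]. It states that if $Y_i$ are independent symmetric random vectors, $N$ is a norm, and $\mathbb P(N(\sum Y_i)>t_0)\le1/72$, then

$$\mathrm E\,N\Big(\sum_iY_i\Big)^2\le18\,\mathrm E\max_iN(Y_i)^2+18t_0^2.$$

It extends to seminorms by passing to a quotient space.

On $\mathbb R^{\mathcal J}$, the function $\Psi$ is even and convex, and it is finite by (10) and (A1). So $N(v)=\inf\{\lambda>0:\Psi(v/\lambda)\le\varepsilon\}$ is a seminorm, and (A1) implies

$$N(v)\le\max\{1,\Psi(v)/\varepsilon\},\qquad\Psi(v)\le\varepsilon\max\{1,N(v)^2\}.$$

Take $Y_i=\xi_i\mathbf e_i$. Then $N(Y_i)\le72$ by (10), and the tail condition holds by (A4). We obtain (A3) with $C_1=1+18(72^2+t_0^2)$.

#### A.3.3 Recovering the diagnostic

**Lemma 10.** *Let $\xi$ be as above, and let $\lambda_i\in[0,1]$ satisfy $\sum p_i\lambda_i^2\le1$. There is a universal constant $C_2$ such that, for all $z\in\mathbb R^{\mathcal J}$,*

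$$\sum_ip_i\lambda_i\psi(z_i)\le C_2\,\mathrm E\,\psi(\xi\cdot z).$$

*Proof.* Let $\chi(s)=\int_0^1(1-\cos ts)t^{-2}\,\mathrm dt$. The ratio $\chi/\psi$ is positive and continuous on $(0,\infty)$, with limits $1/2$ at zero and $\pi/4$ at infinity. Hence $\chi$ and $\psi$ agree up to universal factors.

Put $B(z)=\sum p_i\psi(z_i)$, and suppose first that $B(z)\le1$. For $0\le t\le1$, the number $b(t)=\sum p_i(1-\cos tz_i)$ is at most $B(z)\le1$. The factors in the next product are nonnegative because $p_i\le1/2$, so

$$\mathrm E\cos(t\,\xi\cdot z)=\prod_i\big(1-p_i(1-\cos tz_i)\big)\le e^{-b(t)}\le1-b(t)/2.$$

Integration against $t^{-2}\,\mathrm dt$ gives $\mathrm E\,\chi(\xi\cdot z)\ge\frac12\sum p_i\chi(z_i)$. Thus $\mathrm E\,\psi(\xi\cdot z)\ge cB(z)$ for a universal $c>0$. This suffices, since $\lambda_i\le1$.

If $B(z)>1$, choose $\theta>1$ with $B(z/\theta)=1$. The first case and (A1) give $\mathrm E\,\psi(\xi\cdot z)\ge c\theta$. Again by (A1),

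$$\sum_ip_i\lambda_i\psi(z_i)\le\sum_i2p_i\lambda_i|z_i|\le\theta\sum_ip_i\big(\psi(z_i/\theta)+\lambda_i^2\big)\le2\theta.\qquad\square$$

Let $M=(\sum_{i\in\mathcal J}\eta_i^4)^{1/4}$. If $M\le72q^{1/4}\varepsilon$, then (11) holds. Otherwise choose

$$p_i=q^{-1/2}\eta_i^2/M^2,\qquad\lambda_i=q^{1/4}\eta_i/M.$$

Then $\sum p_i^2=1/q$ and $\sum p_i\lambda_i^2=1$, while $\lambda_i\le1$ by (10). Apply Lemma 10 to $z=g_{\mathcal J}(x)$, integrate over $\pi$, and use (A3):

$$q^{-1/4}M=\sum_ip_i\lambda_i\eta_i\le C_2\,\mathrm E\,\Psi(\xi)\le C_1C_2\,\varepsilon.$$

This proves (11).

### A.4 Proposition 4

Let $X\sim\mu$, and obtain $X^{(i)}$ by redrawing its $i$-th coordinate independently. For a closed convex set $K$ with $\mu(K)>0$, put

$$\iota_i(K)=\mathbb P(X\in K,\ X^{(i)}\notin K).$$

The likelihoods $\exp(-\beta\,\mathrm{dist}(x,K))$ are positive, Lipschitz and log-concave. As $\beta\to\infty$, dominated convergence gives

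$$\mathcal E(\{1,\dots,d\})\to\mu(K^c),\qquad\mathcal E(\{i\})=\tfrac12\mathrm E\big(f(X)-f(X^{(i)})\big)^2\to\iota_i(K)/\mu(K).$$

By Proposition 1, $\liminf\eta_i\ge\iota_i(K)$. It is therefore enough to construct suitable sets $K$. Below, $c$ denotes positive constants independent of $d$.

#### A.4.1 The exponent of the norm

Fix $\gamma$ and $\zeta$ with $\max\{1/6,\,1/2-1/p\}<\gamma<1/4$ and $1/2<\zeta<1-2\gamma$. Let $d$ be large and set

$$T=d^\gamma,\qquad R=T\sqrt{2d},\qquad\Omega=\big\{x:\big|\|x\|_2^2-2d\big|\le d^\zeta\big\}.$$

Chebyshev's inequality gives $\mu(\Omega)\to1$. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and recall that $t\le\phi(t)/\bar\Phi(t)\le t+1/t$ for $t>0$.

Take $n=\lfloor\varepsilon/(4\bar\Phi(T))\rfloor$ independent standard Gaussian vectors $G_k$. Define

$$P_k=\{x:G_k\cdot x\le R\},\qquad K=\bigcap_{k=1}^nP_k.$$

Write $t_x=R/\|x\|_2$ and $a_x=\mathbb P(x\notin P_1)=\bar\Phi(t_x)$. On $\Omega$ we have $T|t_x-T|=O(d^{2\gamma+\zeta-1})\to0$. Hence $na_x\to\varepsilon/4$ uniformly on $\Omega$.

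We first bound $\mu(K^c)$. It is at most $\mu(\Omega^c)+S$, where $S=\sum_k\mu(\Omega\setminus P_k)$ has independent terms and $\mathrm ES\to\varepsilon/4$. Chebyshev's inequality gives $\mu(P_1^c)\le2\|G_1\|_2^2/R^2$. For $x\in\Omega$,

$$\mathrm E\big[\|G_1\|_2^2\mathbf 1_{x\notin P_1}\big]=d\,a_x+t_x\phi(t_x)\le2d\,a_x.$$

Consequently,
$$\mathrm{Var}(S)\le n\,\mathrm E\big[\mu(\Omega\setminus P_1)\,\mu(P_1^c)\big]\le\frac{4d}{R^2}\sup_{x\in\Omega}na_x=O(T^{-2}),$$
and so

$$\mathbb P\big(\mu(K^c)>\varepsilon/2\big)=O(T^{-2}).\tag{A5}$$

Next we bound $\iota_i(K)$. Let $x\in\Omega$ with $|x_i|\le1$, and let $x'$ agree with $x$ except that $x_i'\in[2,3]$. Such pairs carry probability at least $c$ under the law of $(X,X^{(i)})$. Decompose $x'=\rho x+w$ with $w\perp x$. Then $\rho=1+O(1/d)$ and $\|w\|_2\ge1/2$.

Since $R/d\to0$, the independent events $R-1\le G_1\cdot x\le R$ and $G_1\cdot w>2$ together imply $x\in P_1$ and $x'\notin P_1$. Hence

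$$b:=\mathbb P(x\in P_1,\ x'\notin P_1)\ge\bar\Phi(4)\,\frac{\phi(t_x)}{\|x\|_2}\ge c\,a_x\frac T{\sqrt d}.$$

It follows that

$$\mathbb P(x\in K,\ x'\notin K)=(1-a_x)^n-(1-a_x-b)^n\ge(1-na_x)(1-e^{-nb})\ge c\,\frac T{\sqrt d}.$$

So $Y=\sum_i\iota_i(K)$ satisfies $\mathrm EY\ge cT\sqrt d$. As $Y\le d$, the event in (A5) contributes $O(d/T^2)$ to this expectation. That is $o(T\sqrt d)$, because $\gamma>1/6$. Some realization therefore has $\mu(K^c)\le\varepsilon/2$ and $Y\ge cT\sqrt d$. For this set,

$$\|\iota(K)\|_p\ge d^{1/p-1}Y\ge c\,d^{1/p-1/2+\gamma}\to\infty.$$

#### A.4.2 The logarithmic factor

Let $d\ge2$, $K=\{\|x\|_1\le2d\}$ and $\varepsilon_d=\mu(K^c)$. The variable $\|X\|_1$ has density $u_d(t)=t^{d-1}e^{-t}/(d-1)!$, and $e^{-2d}\le\varepsilon_d\le1/d$. Since $(\log u_d)'\le-1/2$ on $[2d,\infty)$,

$$\varepsilon_d\le2u_d(2d)\le8u_{d-1}(2d).$$

The independent events $|X_i|\le1$, $|X_i^{(i)}|\ge2$ and $2d-2<\sum_{j\ne i}|X_j|\le2d-1$ together imply $X\in K$ and $X^{(i)}\notin K$. As $u_{d-1}$ decreases on $[2d-2,2d]$, we get $\iota_i(K)\ge c\,u_{d-1}(2d)\ge c\,\varepsilon_d/8$. Part (ii) follows because $d\ge\frac12\log(1/\varepsilon_d)$.

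### A.5 Proposition 5

In this section $h=h_{\mathcal J}$, which we may assume positive. The symbols $g$, $\nabla$ and $\nabla^2$ refer to the coordinates in $\mathcal J$ only. We write $s_i=\mathrm{sign}(x_i)$ and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm.

The gradient of $\log\mathcal L$ grows at most linearly, and the log-concave density $\pi$ has exponential tails. This justifies the integrations by parts under $\pi$. It also shows that $f$ and its derivatives up to order two lie in $L^2(\mu)$.

#### A.5.1 An interpolation inequality

Reversing a Poincaré inequality by means of second derivatives is a known device; see [14] for a version on Poisson space. The form needed here is

$$\|\nabla f\|_\mu^2\le\|f-\bar f\|_\mu\big(\|\nabla f\|_\mu+\|\nabla^2f\|_\mu\big).\tag{A6}$$

By cutoff and mollification, it suffices to prove this for $f\in C_c^\infty$. The adjoint of $\partial_i$ in $L^2(\mu)$ is $\partial_i^*=s_i-\partial_i$. With $F=\sum_{i\in\mathcal J}\partial_i^*\partial_if$, we have $\|\nabla f\|_\mu^2=\int(f-\bar f)F\,\mathrm d\mu$.

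For $i\ne j$ the operators $\partial_i$ and $\partial_j^*$ commute, so $\int(\partial_i^*\partial_if)(\partial_j^*\partial_jf)\,\mathrm d\mu=\|\partial_i\partial_jf\|_\mu^2$. Therefore

$$\|F\|_\mu^2\le\sum_{i\ne j}\|\partial_i\partial_jf\|_\mu^2+\sum_i\big(\|\partial_i^2f\|_\mu+\|\partial_if\|_\mu\big)^2\le\big(\|\nabla^2f\|_\mu+\|\nabla f\|_\mu\big)^2,$$

and Cauchy-Schwarz gives (A6).

For $f=\sqrt{\mathcal L/Z}$ we have $\nabla f=\frac12fg$ and $\nabla^2f=\frac14f(gg^\intercal-2Q)$. Thus (A6) becomes

$$h\le\sqrt{\mathcal E(\mathcal J)}\,\big(2\sqrt h+\sqrt k\big),\qquad k=\mathrm E_\pi\big[\|g\|_2^4-4g^\intercal Qg+4\|Q\|_F^2\big].\tag{A7}$$

It remains to bound $k$ in terms of $h$.

#### A.5.2 The fourth moment

The Brascamp-Lieb inequality [15, Theorem 4.1] states that, under a probability density $e^{-V}$ with $V\in C^2$ and positive definite Hessian $V''$, every square-integrable $C^1$ function $u$ satisfies $\mathrm{Var}(u)\le\mathrm E[u'^\intercal(V'')^{-1}u']$. Here $u'$ is the full gradient.

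Apply it to $u=\|g\|_2^2$ and the density proportional to $\mathcal L(x)\exp(-\sum_i\sqrt{x_i^2+\tau})$, where $\tau>0$. Let $P$ be the full Hessian of $-\log\mathcal L$, and let $\hat g$ be $g$ extended by zeros. Then $u'=-2P\hat g$. Since $V''\succ P\succeq0$, we have $P(V'')^{-1}P\preceq P$, so the variance is at most $4\mathrm E[g^\intercal Qg]$. Letting $\tau\to0$ by dominated convergence gives $\mathrm E_\pi\|g\|_2^4-h^2\le4\mathrm E_\pi[g^\intercal Qg]$. Hence

$$k\le h^2+4\kappa\|\mathrm E_\pi Q\|_F^2.\tag{A8}$$

#### A.5.3 The mean Hessian

We argue as in the proof of the Cramér-Rao inequality. Let $\bar Q=\mathrm E_\pi Q$, $m=\|\bar Q\|_F$, and $\sigma=g-s=\nabla\log\pi$. Integration by parts gives $\mathrm E_\pi[g_i\sigma_j]=\bar Q_{ij}$, and $\mathrm E_\pi[s_i\sigma_j]=0$ for $i\ne j$. Also $\mathrm E_\pi[s_i\sigma_i]=\mathrm E_\pi[s_ig_i]-1$. Thus

$$\mathrm E_\pi[\sigma\sigma^\intercal]=\bar Q+\mathrm{diag}\big(1-\mathrm E_\pi[s_ig_i]\big)\preceq(m+1+\sqrt h)\,I.$$

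It follows that

$$m^2=\mathrm E_\pi[g^\intercal\bar Q\sigma]\le\sqrt h\,\big(\mathrm E_\pi\|\bar Q\sigma\|_2^2\big)^{1/2}\le\sqrt h\,m\,(m+1+\sqrt h)^{1/2}.$$

So $m^2\le h(m+1+\sqrt h)$, which factors as $(m-h-\sqrt h)(m+\sqrt h)\le0$. Hence $m\le h+\sqrt h$, and (A8) yields

$$k\le\kappa h\,(4+8\sqrt h+5h)\le\kappa h\,(2+\sqrt{5h})^2.$$

Inserting this into (A7) proves (13).

For the likelihood (12), $Q$ is constant, so $\kappa=1$ is admissible. The left-hand side of (13) increases with $h$, and $(4+\sqrt5)^2<39$. This gives the first inequality in (14). The others follow from Proposition 1 and $\mathcal E(\mathcal J)\le1$.

### A.6 Proposition 6

Fix $x_{\mathcal I}$. For the likelihood (12) there is a vector $b=b(x_{\mathcal I})$ such that

$$\ell(x_{\mathcal J}):=\frac{\mathcal L(x_{\mathcal I},x_{\mathcal J})}{\mathcal L(x_{\mathcal I},0)}=\exp\Big(b^\intercal x_{\mathcal J}-\frac12x_{\mathcal J}^\intercal Qx_{\mathcal J}\Big).$$

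Let $z(b)=\int\ell\,\mathrm d\mu$ and $w=z(0)/z(b)$. Since $z(0)$ does not depend on $x_{\mathcal I}$, the marginals satisfy $\widetilde\pi^0(x_{\mathcal I})=w\,\pi(x_{\mathcal I})/\mathrm E_\pi[w]$.

The functions $u=\sqrt{\ell/z(b)}$ and $\check u(x_{\mathcal J})=u(-x_{\mathcal J})$ are unit vectors in $L^2(\mu)$ with inner product $w$. In particular $w\le1$. Put $\alpha=\int u\,\mathrm d\mu\le1$. By the symmetry of $\mu$,

$$\alpha^2=\Big(\int\frac{u+\check u}2\,\mathrm d\mu\Big)^2\le\int\Big(\frac{u+\check u}2\Big)^2\mathrm d\mu=\frac{1+w}2.$$

Hence $\alpha\sqrt w\ge\min\{\alpha^2,w\}\ge2\alpha^2-1$. Moreover, $\bar f^2\mu(x_{\mathcal I})=\alpha^2\pi(x_{\mathcal I})$, so $\mathrm E_\pi[\alpha^2]=1-\mathcal E(\mathcal J)$. We conclude that

$$1-H(\pi,\widetilde\pi^0)^2=\frac{\mathrm E_\pi[\alpha\sqrt w]}{\sqrt{\mathrm E_\pi[w]}}\ge\mathrm E_\pi[2\alpha^2-1]=1-2\mathcal E(\mathcal J).$$

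The comparison with $\widetilde\pi^*$ follows from (7).
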